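# Experience Replay: A Sharp Stability Criterion for ε-Greedy Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience replay is widely credited with stabilizing Q-learning. Under linear function approximation, online Q-learning is known to remain bounded when its behavior is sufficiently greedy. We determine which replay schedules preserve stability. For schedules that vary slowly and never favor older transitions over newer ones, and in a parameter range that includes every discount factor at small exploration rates, the criterion is exact. Replay avoids exponential divergence on all problems if and only if the age of the replayed data, measured by accumulated step size, vanishes on average. Otherwise there is a finite Markov decision process with two features on which online Q-learning converges almost surely to the optimal Q-function, while Q-learning with replay is almost surely unbounded. In particular, keeping the entire history is unsafe, and adding the newest transition to each mini-batch does not repair it. We prove a similar result for periodic target networks. The analysis uses a measure process that records each replayed transition together with the weights that collected it.

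## 1 Introduction

Reinforcement learning algorithms estimate the long-term value of actions from observed transitions. *Experience replay* [10] stores these transitions in a buffer and trains on samples from it. Since the success of Deep Q-Learning [15], replay has been a standard part of value-based methods, and stability is one of the usual reasons given for it.

Q-learning with function approximation can diverge when the data come from a fixed distribution unrelated to the current weights [1, 19]. Meyn [14] showed that, with linear approximation, a smoothed ε-greedy policy with small ε keeps the weights bounded. Liu, Xie and Zhang [12] added mean-square rates. Neither result allows replay. Gopalan and Thoppe [6] study ε-greedy dynamics through differential inclusions, with samples drawn from stationary distributions. Guarantees with replay are available in the tabular case [18] and for policy evaluation [9].

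The evidence on buffer size is mixed. Large buffers can damp oscillations [17], but they can also slow or harm learning [11, 22], and the age of the stored policies matters [5]. Ramaswamy and Hüllermeier [16] analyze Deep Q-Learning with a buffer of fixed size. They mention the belief that replay stabilizes training, but take boundedness of the weights as an assumption. To our knowledge, the following question has remained open: *when online ε-greedy Q-learning is stable, which replay schedules keep it stable?*

**Our contributions.** We answer this question for linear function approximation. Theorem 1 gives a necessary and sufficient condition on the schedule. For uniform sampling from the last $H_n$ transitions, polynomial step sizes $\alpha_n$, and $\alpha_nH_n\to\tau\in[0,\infty]$, the condition reads
$$\text{the weights are bounded on every problem}\iff \tau=0 .$$
The main new result is necessity. We show that an arbitrarily small persistent share of old data can cause divergence, even though the agent collects all the data itself with arbitrarily little exploration. Theorem 2 shows that a periodic target network can cause divergence as well.

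Our method comes from [16], which builds on [2]. One attaches a measure process to the training data, and shows by a martingale argument that its limits are stationary. This needs no continuity of the policy and does not single out one stationary distribution. We mark each transition with two directions: that of the weights when it was collected, and that of the weights when it is replayed. Stationarity survives conditioning on both marks, and stability is decided by whether they agree.

We also use rescaling in the spirit of [3], and the classical separation of a linear system into direction and logarithmic norm [7]. The sufficiency half rests on a Cauchy–Schwarz estimate of the kind used in [20, 13, 14]. Beyond standard martingale and compactness theorems, everything needed is proved here.

## 2 PRELIMINARIES

### 2.1 Problems

Fix a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a discount factor $\gamma\in(0,1)$, and an exploration rate $\varepsilon\in(0,1)$. An ε-greedy policy selects one maximizing action with probability $p$ and each other action with probability $q$, where
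$$q=\frac{\varepsilon}{|\mathcal A|},\qquad p=1-\varepsilon+q .$$
Ties may be broken by any rule that depends on the past.

A *problem* consists of a finite state space $\mathbb S$, a transition kernel $P(y\mid x,a)$, rewards $r(x,a)$, and features $\phi(x,a)\in\mathbb R^d$. We require that the features span $\mathbb R^d$ and that the state chain is irreducible under uniformly random actions. Put
$$Q_\theta(x,a)=\phi(x,a)\cdot\theta,\qquad V_\theta(x)=\max_a Q_\theta(x,a).$$
If $r\equiv0$, the optimal Q-function is $Q^*=0$, and $\theta=0$ represents it exactly.

### 2.2 Replay schedules

Write $Z_k=(x_k,a_k,x_{k+1})$ for the transition at step $k$. At step $n$, a finite mini-batch of lags in $\{0,\dots,n\}$ is drawn independently of the past. Let $W_n(i)$ be the fraction of the batch with lag $i$. The deterministic probability vectors $w_n(i)=\mathbb E\,W_n(i)$ form the *replay schedule*. The *online* algorithm has $w_n(0)=1$.

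For step sizes $\alpha_n$, let $t_n=\sum_{k<n}\alpha_k$. The *age* of $Z_{n-i}$ at step $n$ is $t_n-t_{n-i}$. For $\delta>0$, define
$$s_n(\delta)=\sum_i w_n(i)\,\mathbf 1\{t_n-t_{n-i}>\delta\},\qquad \bar s_n(\delta)=\frac1{t_n}\sum_{k<n}\alpha_k s_k(\delta).$$
We call the schedule

- *fresh* if $s_n(\delta)\to0$ for every $\delta>0$;
- *fresh on average* if $\bar s_n(\delta)\to0$ for every $\delta>0$;
- *stale* if it is not fresh on average.

## 3 Q-LEARNING WITH EXPERIENCE REPLAY

At step $n$ the agent draws $a_n$ ε-greedily with respect to $Q_{\theta_n}(x_n,\cdot)$ and observes $x_{n+1}$. It then draws its mini-batch and sets
$$\theta_{n+1}=\theta_n+\alpha_n\sum_{i=0}^n W_n(i)\Big[f(\theta_n,Z_{n-i})+r(x_{n-i},a_{n-i})\,\phi(x_{n-i},a_{n-i})\Big],\tag{1}$$
where, for $z=(x,a,y)$,
$$f(\theta,z)=\phi(x,a)\big(\gamma V_\theta(y)-Q_\theta(x,a)\big).$$
For a probability measure $\nu$ on transitions, let $F(\theta,\nu)=\int f(\theta,z)\,\nu(dz)$.

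### 3.1 Assumptions

- **(A1)** The $\alpha_n$ are positive and nonincreasing, $\sum\alpha_n=\infty$, and $\sum\alpha_n^2<\infty$.
- **(A2)** $w_n(0)\ge w_n(1)\ge\cdots$ for every $n$, and $\sum_i|w_{n+1}(i)-w_n(i)|\to0$.
- **(A3)** $\gamma^2<p$.
- **(A4)** $\gamma^2>4q$.

Assumptions (A1) and (A2) are in force throughout. Uniform sampling from the last $H_n\le n+1$ transitions satisfies (A2) whenever $H_{n+1}/H_n\to1$. This includes fixed buffers and the full history. Fixed mixtures of such schedules also satisfy (A2).

We use (A3) only to prove stability and (A4) only to prove divergence. For each $\gamma$, both hold when $\varepsilon$ is small. Since $p=1-(|\mathcal A|-1)q$, (A3) implies (A4) if $\gamma^2\ge4/(|\mathcal A|+3)$. In particular, (A4) is redundant for $\gamma\ge0.9$.

### 3.2 Properties of the update

The map $f(\cdot,z)$ is Lipschitz and positively homogeneous. Let $\bar r=\max|r|$, and put
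$$\rho_n=(|\theta_n|^2+\bar r^2)^{1/2},\qquad \kappa_n=\theta_n/\rho_n .$$
Then $\kappa_n$ lies in the closed unit ball $\mathbb B$ and has the same greedy actions as $\theta_n$. If $\rho_n=0$, the iterates stay at zero. We then set $\kappa_n=0$, and omit these trivial paths from statements about $\log\rho_n$.

From (1), with $C$ denoting a constant that may change between occurrences,
$$|\theta_{n+1}-\theta_n|\le C\alpha_n\rho_n,\qquad |\kappa_{n+1}-\kappa_n|\le C\alpha_n .\tag{2}$$

*Note on notation.* When $d=2$, $J$ denotes counterclockwise rotation by a right angle. If moreover $r\equiv0$ and the iterates are nonzero, $\vartheta_n$ denotes the angle of $\theta_n$, chosen so that $|\vartheta_{n+1}-\vartheta_n|\le\pi$.

## 4 STABILITY ANALYSIS

For an integer interval $I=[N,N')$, let $|I|=t_{N'}-t_N$, and define the probability measure
$$\Gamma_I=\frac1{|I|}\sum_{n\in I}\alpha_n\sum_{i=0}^n w_n(i)\,\delta_{(Z_{n-i},\,\kappa_{n-i},\,\kappa_n)} .$$
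We write its coordinates as $(z,\kappa',\kappa)$. Thus $\kappa'$ is the direction at collection, and $\kappa$ is the direction at replay. These measures live on a compact space, whether or not the weights are bounded.

A sequence of intervals $I_l=[N_l,N_l')$ is *admissible* if $N_l\to\infty$ and $\inf_l|I_l|>0$. It may depend on the sample path. Our first lemma expresses the motion of the weights through $\Gamma_{I_l}$.

**Lemma 1.** *Almost surely, for every admissible sequence,*
$$\frac{\log\rho_{N_l'}-\log\rho_{N_l}}{|I_l|}=\int\kappa\cdot f(\kappa,z)\,d\Gamma_{I_l}+O\Big(\max_{n\in I_l}\frac{\bar r}{\rho_n}\Big)+o(1).$$
*If $d=2$, $r\equiv0$ and the iterates are nonzero, then also*
$$\frac{\vartheta_{N_l'}-\vartheta_{N_l}}{|I_l|}=\int J\kappa\cdot f(\kappa,z)\,d\Gamma_{I_l}+o(1).$$

*Proof.* By (2), homogeneity and Taylor expansion, for large $n$,
$$\log\rho_{n+1}-\log\rho_n=\alpha_n\sum_iW_n(i)\,\kappa_n\cdot f(\kappa_n,Z_{n-i})+O(\alpha_n\bar r/\rho_n)+O(\alpha_n^2).$$
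Replacing $W_n$ by $w_n$ introduces martingale differences of size $O(\alpha_n)$. Their series converges almost surely by (A1), so their sum over $I_l$ tends to zero. Summing over $I_l$ proves the first claim. The second follows in the same way, since the gradient of the angle at $\theta$ is $J\theta/|\theta|^2$. ∎

Next we identify the limits of $\Gamma_{I_l}$. For a probability measure $\nu$ on transitions, write $\nu(x)$ and $\nu(x,a)$ for the marginals of its first coordinate and its first two coordinates. Let $\mathcal M(\theta)$ be the set of those $\nu$ for which

- **(M1)** the first and third marginals coincide;
- **(M2)** $\nu(x,a,y)=\nu(x,a)P(y\mid x,a)$;
- **(M3)** $\nu(x,a)\ge q\,\nu(x)$, with equality whenever $Q_\theta(x,a)<V_\theta(x)$.

These are the stationary laws of the ε-greedy policies for $\theta$. At a tie there may be many.

**Lemma 2.** *Almost surely, the following holds for every admissible sequence and every weak limit point $\Gamma$ of $(\Gamma_{I_l})$. The conditional law of $z$ given $(\kappa',\kappa)$ belongs to $\mathcal M(\kappa')$, for $\Gamma$-almost every $(\kappa',\kappa)$.*

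The proof is in Appendix A. The lemma says that replayed data remain stationary, but are greedy for the old direction. When the two directions agree, the update points inward.

**Lemma 3.** *Assume (A3). For each problem there is $c_1>0$ such that $\theta\cdot F(\theta,\nu)\le-c_1|\theta|^2$ whenever $\nu\in\mathcal M(\theta)$. If $\gamma^2<q$, such a bound holds for all $\theta,\theta'$ and all $\nu\in\mathcal M(\theta')$.*

*Proof.* By (M1)–(M3), $\nu(y)\ge q\sum_{x,a}\nu(x)P(y\mid x,a)$. Some state has mass at least $1/|\mathbb S|$. Irreducibility therefore bounds all $\nu(x,a)$ below by a positive constant. As the features span $\mathbb R^d$, we get $\|Q_\theta\|^2\ge c|\theta|^2$, where $\|\cdot\|$ is the $L^2(\nu)$ norm and $c>0$ does not depend on $\nu$.

For $\nu\in\mathcal M(\theta)$, maximizing actions carry conditional probability at least $p$ in each state. Hence $\|Q_\theta\|^2\ge p\|V_\theta\|^2$. By (M1) and Cauchy–Schwarz,
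$$\theta\cdot F(\theta,\nu)\le\gamma\|Q_\theta\|\|V_\theta\|-\|Q_\theta\|^2\le-(1-\gamma/\sqrt p)\|Q_\theta\|^2 .$$
For $\nu\in\mathcal M(\theta')$, the same estimate holds with $q$ in place of $p$. ∎

When the directions differ, the update can point outward. The next lemma constructs a problem on which fresh data give almost a pure rotation, while data from other directions also increase the norm.

**Lemma 4.** *Assume (A4). For every $\eta>0$ there is a problem with $d=2$ and $r\equiv0$ that has the following property. For each unit vector $\kappa'$ and each $\nu\in\mathcal M(\kappa')$, there is $c\in[1,6]$ such that*
$$\Big|F(\theta,\nu)-c\big(J\theta+(J\kappa'\cdot\theta)\,J\kappa'\big)\Big|\le\eta|\theta|\qquad\text{for all }\theta\in\mathbb R^2 .$$

The construction is given in Appendix B. Let $\mathcal P(\eta,\Omega)$ be this problem with all features multiplied by $\sqrt\Omega$. The scaling multiplies $F$ by $\Omega$ and leaves the sets $\mathcal M(\theta)$ unchanged. For $\eta\le1/4$, unit vectors $\kappa,\kappa'$, and $\nu\in\mathcal M(\kappa')$, we obtain
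$$\kappa\cdot F(\kappa,\nu)\ge\Omega\big((J\kappa'\cdot\kappa)^2-\eta\big),\qquad \frac\Omega4\le J\kappa\cdot F(\kappa,\nu)\le10\,\Omega .\tag{3}$$
The second estimate uses $|(J\kappa'\cdot\kappa)(J\kappa'\cdot J\kappa)|\le1/2$.

We must also prevent an early iterate from landing exactly on zero. Given the transitions, mini-batches and maximizing actions up to step $n$, we have $\theta_n=T(\Omega)\theta_0$ for a matrix polynomial $T$ with $T(0)$ the identity. Only countably many such polynomials occur. Call $\Omega$ *generic* if it is not a root of any of their determinants. All but countably many $\Omega$ are generic, and for these $\theta_0\ne0$ implies $\theta_n\ne0$ for all $n$.

By (3), the weights keep turning whatever the buffer contains. Old data must therefore come from many directions.

**Lemma 5.** *Let $\delta>0$, $\eta\le1/4$, and let $\Omega\ge16\pi/\delta$ be generic. On $\mathcal P(\eta,\Omega)$ with $\theta_0\ne0$, almost surely*
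$$\sum_iw_n(i)\sin^2(\vartheta_n-\vartheta_{n-i})\ge\frac{s_n(\delta)}{400}-o(1).$$

*Proof.* Put $h=\delta/4$. Starting from an index at which $\alpha_n\le h$, partition the steps into consecutive blocks $B_1,B_2,\dots$ with $h\le|B_l|\le2h$. We claim that, for all large $l$,
$$\sum_{k\in B_l}\alpha_k\sin^2(\psi-\vartheta_k)\ge\frac h{200}\qquad\text{for every }\psi\in\mathbb R.\tag{4}$$

Suppose (4) fails on infinitely many blocks. On each of them, interpolate the angles linearly at the times $t_k$, and shift time to start at zero. Subtract the initial angle from the interpolation and from the offending $\psi$. By (2), along a subsequence the interpolations converge uniformly on $[0,h]$ to a Lipschitz function $\chi$, and the shifted values of $\psi$ converge modulo $2\pi$ to some $\psi_*$.

Apply Lemmas 1 and 2 and (3) to subintervals of these blocks. They show that all difference quotients of $\chi$ lie in $[\Omega/4,10\Omega]$. Thus $\chi$ traverses an interval of length at least $\Omega h/4\ge\pi$. The integral of $\sin^2$ over an interval of length $\ell\ge\pi$ is at least $(\ell-1)/2\ge\ell/4$. A change of variables gives
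$$\int_0^h\sin^2(\psi_*-\chi(t))\,dt\ge\frac1{10\Omega}\cdot\frac{\Omega h}{16}=\frac h{160}.$$
The lower limit of the offending sums is at least this integral. This contradiction proves (4).

Now fix $n\in B_m$, and write $w(B)=\sum_{k\in B}w_n(n-k)$. By (A1) and (A2), $g_k=w_n(n-k)/\alpha_k$ is nondecreasing in $k\le n$. For $2\le l<m$ such that (4) holds,
$$\sum_{k\in B_l}w_n(n-k)\sin^2(\vartheta_n-\vartheta_k)\ge\frac h{200}\min_{B_l}g\ge\frac h{200}\max_{B_{l-1}}g\ge\frac{w(B_{l-1})}{400}.$$
Sum over these $l$. The indices omitted on the right are those of $B_{m-1}\cup B_m$ and a fixed finite set of early indices. The former have age at most $\delta$. The latter have total weight $o(1)$, because (A2) gives $w_n(i)\le1/(i+1)$. ∎

We can now state and prove the main result.

**Theorem 1.** *Assume (A1)–(A4). The following are equivalent.*

1. *The replay schedule is fresh on average.*
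2. *On every problem and from every initial condition, $t_n^{-1}\log(1+|\theta_n|)\to0$ almost surely.*
3. *On every problem with $r\equiv0$ and from every initial condition, $\theta_n\to0$ almost surely.*

*If the schedule is fresh, then $\sup_n|\theta_n|<\infty$ almost surely on every problem.*

*If the schedule is stale, there is a problem with $d=2$ and $r\equiv0$ on which online Q-learning converges almost surely to $Q^*$, whereas (1) satisfies, for every $\theta_0\ne0$,*
$$\limsup_{n\to\infty}\frac{\log|\theta_n|}{t_n}>0\qquad\text{almost surely}.\tag{5}$$
*If $\liminf_n\bar s_n(\delta)>0$ for some $\delta$, the problem can be chosen so that (5) holds with $\liminf$.*

*Proof. Stability.* Consider an admissible sequence such that
$$\max_{n\in I_l}\frac{\bar r}{\rho_n}\to0,\qquad \frac1{|I_l|}\sum_{n\in I_l}\alpha_ns_n(\delta)\to0\quad\text{for all }\delta>0 .\tag{6}$$
By (2), $\limsup_l\int|\kappa-\kappa'|\,d\Gamma_{I_l}\le C\delta$ for every $\delta$. Each limit point is therefore carried by $\{\kappa'=\kappa,\ |\kappa|=1\}$. Lemmas 1–3 give
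$$\limsup_l\frac{\log\rho_{N_l'}-\log\rho_{N_l}}{|I_l|}\le-c_1 .\tag{7}$$

Suppose that the schedule is fresh and $\rho_n$ is unbounded. For large $l$, choose $N_l'$ with $\log\rho_{N'_l}\ge2l$, and let $N_l$ be the last earlier index with $\log\rho_{N_l}\le l$. Then $N_l\to\infty$. By (2), $\log\rho_{n+1}-\log\rho_n\le C\alpha_n$, so $|I_l|\to\infty$ and $\min_{I_l}\rho_n\to\infty$. Hence (6) holds. But $\rho$ increases across $I_l$, which contradicts (7).

Next assume statement 1, and suppose that statement 2 fails. Then $\log\rho_{N_l'}\ge2a\,t_{N_l'}$ for some $a>0$ and some $N_l'\to\infty$. Let $N_l$ be the last earlier index with $\log\rho_{N_l}\le a\,t_{N_l'}$. Again $N_l\to\infty$ and $\min_{I_l}\rho_n\to\infty$. Moreover $|I_l|\ge a\,t_{N_l'}/C$, so the average in (6) is at most $(C/a)\,\bar s_{N_l'}(\delta)\to0$. This contradicts (7) as before.

For statement 3, take $I_l=[N_l,l)$ with $N_l\to\infty$ and $t_{N_l}=o(t_l)$. Under statement 1 and $r\equiv0$, condition (6) holds. By (2), $|\log\rho_{N_l}|=o(t_l)$. Thus (7) gives $\limsup_l t_l^{-1}\log|\theta_l|\le-c_1$.

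*Divergence.* Suppose that $\sigma=\limsup_n\bar s_n(\delta)>0$ for some $\delta$. Take $\mathcal P(\eta,\Omega)$ with $\eta=\sigma/800$ and a generic $\Omega\ge16\pi/\delta$. Use the same intervals $I_l=[N_l,l)$. By Lemma 2 and (3), every limit point $\Gamma$ satisfies
$$\int\Big[\kappa\cdot f(\kappa,z)-\Omega\big((J\kappa'\cdot\kappa)^2-\eta\big)\Big]\,d\Gamma\ge0 .$$
The integrand is continuous, so by compactness its integral against $\Gamma_{I_l}$ is at least $-o(1)$. Since $(J\kappa_{n-i}\cdot\kappa_n)^2=\sin^2(\vartheta_n-\vartheta_{n-i})$, Lemmas 1 and 5 yield
$$\frac{\log|\theta_l|}{t_l}\ge\Omega\Big(\frac{\bar s_l(\delta)}{400}-\frac\sigma{800}\Big)-o(1).$$
This proves (5). Defining $\sigma$ as the lower limit gives the $\liminf$ version. In particular, statements 2 and 3 both fail for a stale schedule.

Finally, the online schedule is fresh. By the first part of the proof, its iterates converge to zero on this same problem. ∎

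### 4.1 On practical implications of the criterion

For the usual buffer, the criterion involves a single number.

**Corollary 1.** *Assume (A3) and (A4), and let $\alpha_n=\alpha_0(n+1)^{-a}$ with $1/2<a\le1$. Sample uniformly from the last $H_n\le n+1$ transitions, where $H_{n+1}/H_n\to1$ and $\alpha_nH_n\to\tau\in[0,\infty]$.*

- *If $\tau=0$, the weights are almost surely bounded on every problem.*
- *If $\tau>0$, there is a problem on which online Q-learning converges almost surely to $Q^*$, while with replay $|\theta_n|\to\infty$ almost surely from every $\theta_0\neq0$.*

*Proof.* If $\tau=0$, then $H_n=o(n)$, and all sampled ages are at most $H_n\alpha_{n-H_n}\to0$. If $\tau>0$, use $t_n-t_{n-i}\ge i\alpha_n$ to get
$$s_n(\delta)\ge1-\frac{\delta/\alpha_n+1}{H_n}\longrightarrow1-\frac\delta\tau .$$
Apply Theorem 1 with any $\delta\in(0,\tau)$. ∎

Full-history replay is thus unsafe for each of these step-size sequences. Combined experience replay [22] adds the newest transition to every mini-batch. This only multiplies $s_n(\delta)$ by a positive constant, so a stale schedule remains stale. The same is true if 99% of each batch is fresh.

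Some assumption like (A4) is needed. If $\gamma^2<q$, the second part of Lemma 3 gives (7) without requiring $\kappa'=\kappa$. The weights are then bounded under every schedule satisfying (A2). Hence the constant 4 in (A4) cannot be replaced by a number below 1.

## 5 Extension to account for target networks

A periodic target network fixes indices $0=n_0<n_1<\cdots$ and sets $\theta_n^-=\theta_{n_l}$ for $n_l\le n<n_{l+1}$. The term $V_{\theta_n}$ in (1) is replaced by $V_{\theta_n^-}$. Actions remain ε-greedy for $\theta_n$.

For fixed sampling distributions, target networks can aid stability [4, 8], although convergence without a target does not in general imply convergence with one [21]. We consider data collected by the learning agent. Let $\tau_l=t_{n_{l+1}}-t_{n_l}$.

**Theorem 2.**

*(a) If $\tau_l\to0$, Theorem 1 holds unchanged with the target network.*

*(b) Suppose $\tau_l\to\tau\in(0,\infty)$ and no replay is used. For all $\gamma,\varepsilon\in(0,1)$, there is a problem with $d=2$ and $r\equiv0$ on which $|\theta_n|\to\infty$ almost surely from every $\theta_0\ne0$. Under (A3), removing the target network gives $\theta_n\to0$ almost surely on that problem.*

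*Proof.* In both parts, the definition of a generic $\Omega$ applies to the modified recursion without change.

(a) The discrete Gronwall inequality gives $|\theta_n-\theta_{n_l}|\le(e^{C\tau_l}-1)\rho_{n_l}$ within period $l$. So either $\rho_n$ is eventually zero, or $|\theta_n^--\theta_n|=o(\rho_n)$. In the second case, (2) holds for large $n$, and the expansions in Lemma 1 gain an error $o(\alpha_n)$. Such errors vanish after averaging over admissible intervals. The remaining arguments are unchanged.

(b) Let $F(\theta,\theta^-,\nu)$ denote the mean update with target $\theta^-$. Lemma 7 in Appendix B provides a problem for any $\eta>0$. Scale its features by $\sqrt\Omega$, with $\Omega\in[1,2]$ generic. For $\theta\ne0$ and $\nu\in\mathcal M(\theta)$, there is then $c\in[1,6]$ with
$$|F(\theta,\theta^-,\nu)-c\,\Omega J\theta^-|\le2\eta(|\theta|+|\theta^-|).\tag{8}$$
Choose $\eta$ so that
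$$E:=2\eta\tau(3+12\tau)\le\tfrac12\min\big\{1,\sqrt{1+\tau^2}-1\big\}.$$

Use the marks $\kappa_n=\theta_n/|\theta_n^-|$. By Gronwall's inequality they lie in a fixed ball, and within a period they move by $O(\alpha_n)$ per step. As noted at the end of Appendix A, Lemma 2 holds for these marks on intervals contained in single periods.

Interpolate $\theta_n/|\theta_{n_l}|$ over period $l$, including its final endpoint. Every subsequence of these curves has a further subsequence converging to a Lipschitz curve $\xi$ on $[0,\tau]$, with $e=\xi(0)$ a unit vector. If $\xi$ does not vanish on $[0,t]$, summing the updates and applying Lemma 2 and (8) gives some $\bar c\in[1,6]$ with
$$|\xi(t)-e-\bar c\,\Omega t\,Je|\le2\eta t\Big(1+\max_{[0,t]}|\xi|\Big).$$
As long as $0<|\xi|<2+12\tau$, the right side is at most $E\le1/2$. This forces $1/2\le|\xi|\le3/2+12\tau$. By continuity, these bounds hold on all of $[0,\tau]$. Since $e\perp Je$,
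$$|\xi(\tau)|\ge\sqrt{1+\tau^2}-E>1 .$$
Consequently $\liminf_l|\theta_{n_{l+1}}|/|\theta_{n_l}|>1$, and $|\theta_n|\ge|\theta_{n_l}|/3$ throughout every late period. Hence $|\theta_n|\to\infty$. The last assertion follows from the stability part of Theorem 1, which does not use (A4). ∎

Part (a) covers a target that is updated after a fixed number of steps. Such a target does not prevent the divergence caused by stale replay.

## 6 CONCLUSION

Under (A1)–(A4), we characterized the replay schedules for which ε-greedy linear Q-learning avoids exponential divergence on every problem. The deciding quantity is the age of the data measured by accumulated step size. Any persistent share of old data can turn convergence to the optimal Q-function into divergence.

This is a worst-case result, and it does not say how often divergence occurs in applications. We have not treated the range $q\le\gamma^2\le4q$, prioritized sampling, constant step sizes, trained hidden layers, or the case in which the buffer and the target network both have nonvanishing age.

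## Appendix A: Stationarity of the limiting measures

For a bounded real sequence $(\xi_k)$, put $\bar\xi_n=\sum_iw_n(i)\xi_{n-i}$. Let $I(N,h)=\{n\ge N:t_n<t_N+h\}$. Call $(\xi_k)$ *negligible* if, for every rational $h>0$,
$$\sum_{n\in I(N,h)}\alpha_n\bar\xi_n\to0\qquad(N\to\infty).$$

**Lemma 6.** *The following sequences are negligible:*

*(a) sequences tending to zero;*

*(b) increments $g_{k+1}-g_k$ of a bounded sequence;*

*(c) almost surely, martingale differences bounded by a deterministic constant.*

*If $(\xi_k)$ is negligible and $\Psi$ is Lipschitz on $\mathbb B$, then for every admissible sequence*
$$\frac1{|I_l|}\sum_{n\in I_l}\alpha_n\Psi(\kappa_n)\bar\xi_n\to0 .\tag{9}$$

*Proof.* (a) Since $w_n(i)\le1/(i+1)$, each fixed index receives vanishing weight. Hence $\bar\xi_n\to0$.

(b) By (A2), $\bar\xi_n=\bar g_{n+1}-\bar g_n+o(1)$. Summation by parts and monotonicity of $\alpha_n$ bound the contribution of $\bar g_{n+1}-\bar g_n$ by $2\alpha_N\sup|g|$.

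(c) The sum equals $\sum_kc_k\xi_k$, with deterministic coefficients
$$c_k=\sum_{n\in I(N,h),\,n\ge k}\alpha_nw_n(n-k),\qquad \sum_kc_k\le h+\alpha_0 .$$
Assumption (A1) gives $\alpha_n=O(n^{-1/2})$, so
$$c_k\le\sum_{i\ge0}\frac{\alpha_{N+i}}{i+1}\le CN^{-1/4}\sum_{i\ge0}(i+1)^{-5/4}.$$
Thus $\sum_kc_k^2=O(N^{-1/4})$. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma prove the claim.

To prove (9), cut $I_l$ into consecutive intervals of the form $I(N,h)$ and a remainder of length at most $h+\alpha_{N_l}$. There are at most $|I_l|/h$ full pieces. By (2), $\Psi(\kappa_n)$ varies by $O(h)$ on each. Replace it by its initial value on each piece, and use negligibility. The upper limit of the absolute value in (9) is then at most $Ch(1+1/\inf_l|I_l|)$. Let $h\to0$. ∎

*Proof of Lemma 2.* We adapt the stationarity argument of [16]. Let $\lambda_k(a)$ be the conditional probability of choosing $a$ at step $k$. Let $\Phi$ range over the polynomials on $\mathbb B$ with rational coefficients and the Lipschitz functions
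$$\Phi_{x,a}(\kappa)=V_\kappa(x)-Q_\kappa(x,a)\ge0 .$$
Consider the countable family of sequences
$$\begin{aligned}
&\Phi(\kappa_k)\big(\mathbf 1\{x_{k+1}=x\}-\mathbf 1\{x_k=x\}\big),\\
&\Phi(\kappa_k)\mathbf 1\{x_k=x,\,a_k=a\}\big(\mathbf 1\{x_{k+1}=y\}-P(y\mid x,a)\big),\\
&\Phi(\kappa_k)\mathbf 1\{x_k=x\}\big(\mathbf 1\{a_k=a\}-\lambda_k(a)\big).
\end{aligned}$$
By (2), the first is the increment of $\Phi(\kappa_k)\mathbf 1\{x_k=x\}$ plus a null sequence. The other two are bounded martingale differences. By Lemma 6, all of them are negligible on one event of probability one.

Fix a path in this event and a limit point $\Gamma$. Let $\nu=\nu_{\kappa',\kappa}$ be the conditional law of $z$. Applying (9) to the first two sequences gives, for rational polynomials $\Phi$ and $\Psi$,
$$\begin{aligned}
&\int\Phi(\kappa')\Psi(\kappa)\Big(\sum_{x',a}\nu(x',a,x)-\nu(x)\Big)d\Gamma=0,\\
&\int\Phi(\kappa')\Psi(\kappa)\big(\nu(x,a,y)-\nu(x,a)P(y\mid x,a)\big)\,d\Gamma=0 .
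\end{aligned}$$
Such products determine signed measures on $\mathbb B^2$. Hence (M1) and (M2) hold almost everywhere.

Since $\lambda_k(a)\ge q$, the third sequence gives
$$\int\Phi(\kappa')\Psi(\kappa)\big(\nu(x,a)-q\nu(x)\big)\,d\Gamma\ge0$$
for nonnegative rational polynomials $\Phi,\Psi$. By uniform approximation, this holds for all nonnegative continuous $\Phi,\Psi$. Thus $\nu(x,a)\ge q\nu(x)$ almost everywhere.

Finally, $\lambda_k(a)=q$ whenever $x_k=x$ and $\Phi_{x,a}(\kappa_k)>0$. For $\Phi=\Phi_{x,a}$ and $\Psi=1$, the last integral is therefore zero. Its integrand is nonnegative, so $\nu(x,a)=q\nu(x)$ almost everywhere on $\{\Phi_{x,a}(\kappa')>0\}$. This proves (M3). ∎

*The marks of Section 5.* Without replay, $\bar\xi_n=\xi_n$ and $\kappa'=\kappa$. The martingale terms need only bounded adapted marks. Slow variation is used only for indices inside the interval, and a jump at its last index contributes $O(\alpha_{N_l})$. The proof therefore applies to the marks $\theta_n/|\theta_n^-|$ on intervals contained in single periods.

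## Appendix B: Construction of the divergent problems

The problem consists of a hub and many routes, one for each narrow sector of directions. A gate admits the agent to a route mainly when the weights lie in its sector. Behind the gate are a *rotor*, which turns the weights, and two *ladders*, whose data become expansive after the weights leave the sector. Each ladder iterates the two-state example of Tsitsiklis and Van Roy [19].

*Proof of Lemma 4.*

**Step 1: parameters.** By (A4), choose an integer $K$ with
$$G:=(K-1)\gamma/\sqrt q-2K>0 .$$
Choose $b>0$ with $12b^2\le\eta/4$, and $A>0$ with $A^2G=1+(\gamma b)^{-2}$. Integers $L\ge8$ and $M\ge1$, and a number $\beta\in(0,1]$, will be chosen later in this order. Put
$$\zeta=\tan(2\pi/L)\le1,\qquad \Lambda=2M+\max\{3,K\},\qquad \mu_*=\frac{p^{2M}}{6L\Lambda}.$$

For $j=1,\dots,L$, let $v_j$ be the unit vector at angle $2\pi j/L$. Let $u_j=Jv_j$, and
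$$\mathcal C_j=\{\theta:|u_j\cdot\theta|\le\zeta\,v_j\cdot\theta\}.$$
Every nonzero vector lies in the interior of at least one of these sectors, and in at most three of them.

**Step 2: states and features.** All rewards are zero. One action is called action 1. In each state, all other actions share the same feature and the same transitions.

The *hub* $o$ has zero features. Under every action it moves to the start of route $j$ with probability $1/(L\Lambda)$, for each $j$, and otherwise stays at $o$. Writing $u=u_j$ and $v=v_j$, route $j$ has the following parts.

- *Gate.* There are $2M$ states. At the $k$-th, action 1 has feature $\beta(\zeta v+(-1)^ku)$ and moves to the next state. The other actions have feature zero and return to $o$. From the last gate state, action 1 leads to the start of the rotor or of one of the two ladders, each with probability $1/3$.
- *Rotor.* There are three states, traversed in order under every action and followed by $o$. Their features do not depend on the action, and equal $-bv$, $u/(\gamma b)$ and $bv$.
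- *Ladders.* There is one for each sign $\pm$, with $K$ states. At the $k$-th, action 1 has feature $\pm Aq^{-k/2}u$. It moves to the next state if $k<K$, and to $o$ if $k=K$. The other actions have feature $2\zeta Aq^{-K/2}v$ and return to $o$.

Finally, multiply all rotor and ladder features by $\mu_*^{-1/2}$. The chain is irreducible under uniform actions, and the features span $\mathbb R^2$.

**Step 3: stationary flows.** Fix a unit vector $\kappa'$ and $\nu\in\mathcal M(\kappa')$. Each state other than $o$ has a unique predecessor and lies at depth at most $\Lambda$ from $o$. By (M1) and (M2), each positive depth carries mass at most $\nu(o)/\Lambda$. Hence $1/2\le\nu(o)\le1$.

The first states of the rotor and of the two ladders of route $j$ each have mass $c_j\mu_*$, where
$$c_j=2\nu(o)\prod_{g}\frac{\nu(1\mid g)}p .$$
Here $g$ runs over the gate states of route $j$, and $\nu(1\mid g)=\nu(g,1)/\nu(g)$. By (M3), $\nu(1\mid g)\le p$. It equals $p$ if action 1 is the unique maximizer, and $q$ if action 1 is not a maximizer. Outside $\mathcal C_j$, the latter case occurs at $M$ or more gate states. Therefore
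$$c_j\le2\ \text{ always},\qquad c_j\ge1\ \text{ if }\kappa'\in\operatorname{int}\mathcal C_j,\qquad c_j\le2(q/p)^M\ \text{ if }\kappa'\notin\mathcal C_j .$$
Call route $j$ *active* if $\kappa'\in\mathcal C_j$. The sum $c$ of the $c_j$ over active routes lies in $[1,6]$.

**Step 4: an active route.** The factor $\mu_*$ in the flows cancels against the scaling of the features. Since $J=uv^\top-vu^\top$, the rotor contributes to $F(\theta,\nu)$ exactly $c_j$ times
$$J\theta-2b^2vv^\top\theta-(\gamma b)^{-2}uu^\top\theta .\tag{10}$$

As $\kappa'\in\mathcal C_j$ is nonzero, we have $v\cdot\kappa'>0$ and $|u\cdot\kappa'|\le\zeta\,v\cdot\kappa'$. So action 1 is not a maximizer for $\kappa'$ at any ladder state. The pair consisting of the $k$-th ladder state and action 1 thus has mass $c_j\mu_*q^k$.

Keep these masses fixed, and temporarily replace the features of the other ladder actions by zero. This changes the contribution of the route by at most $C_1\zeta c_j|\theta|$. Here and below, $C_1$ depends only on $\gamma,q,K,b,A$. After the replacement, the ladder with sign $+$ contributes $c_j$ times
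$$\begin{aligned}
&\sum_{k=1}^Kq^kAq^{-k/2}u\Big(\mathbf 1\{k<K\}\,\gamma Aq^{-(k+1)/2}(u\cdot\theta)_+-Aq^{-k/2}\,u\cdot\theta\Big)\\
&\qquad=A^2u\Big(\frac{(K-1)\gamma}{\sqrt q}(u\cdot\theta)_+-K\,u\cdot\theta\Big).
\end{aligned}$$
The other ladder gives the same expression with $-u$ in place of $u$. Since $t_+-(-t)_+=t$, their sum is
$$A^2G\,uu^\top\theta=\big(1+(\gamma b)^{-2}\big)uu^\top\theta .$$
Adding (10), the rotor and ladders of an active route contribute $c_j(J+uu^\top)\theta$, up to an error of at most $c_j(2b^2+C_1\zeta)|\theta|$. Also $|u-J\kappa'|\le2\pi/L$. Replacing $u$ by $J\kappa'$ therefore costs at most $c_j(4\pi/L)|\theta|$.

**Step 5: the remaining states.** The rotor and ladders of an inactive route contribute at most $C_1c_j|\theta|$, whatever the action probabilities. The hub contributes nothing. All gate states together contribute at most $C_2\beta|\theta|$, where $C_2$ does not depend on $\beta$, $\kappa'$ or $\nu$.

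The total error in the lemma is therefore at most
$$\Big[12b^2+6\big(C_1\zeta+4\pi/L\big)+2LC_1(q/p)^M+C_2\beta\Big]|\theta| .$$
The first term is at most $\eta/4$. Since $q<p$, we can choose $L$, then $M$, then $\beta$, so that each remaining term is at most $\eta/4$. ∎

**Lemma 7.** *For all $\gamma,\varepsilon\in(0,1)$ and $\eta>0$, there is a problem with $d=2$ and $r\equiv0$ that has the following property. For $\theta\ne0$ and $\nu\in\mathcal M(\theta)$, there is $c\in[1,6]$ such that*
$$|F(\theta,\theta^-,\nu)-cJ\theta^-|\le\eta(|\theta|+|\theta^-|)\qquad\text{for all }\theta^-\in\mathbb R^2 .$$

*Proof.* Use the preceding construction with $K=1$ and $A=0$. The ladders then contribute nothing, and (A4) is not needed. Step 3 applies with $\kappa'=\theta/|\theta|$. With a target, (10) becomes
$$J\theta^--2b^2vv^\top\theta-(\gamma b)^{-2}uu^\top\theta .$$
On an active route $|u\cdot\theta|\le\zeta|\theta|$, so the last two terms have total norm at most $(2b^2+(\gamma b)^{-2}\zeta)|\theta|$. Inactive routes and gates are bounded as in Step 5, with $|\theta|+|\theta^-|$ in place of $|\theta|$. Choosing $b$, $L$, $M$ and $\beta$ in this order proves the claim. ∎
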